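\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\cH}{\mathcal H}\newcommand{\cG}{\mathcal G}\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}\newcommand{\ind}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle_P}
\DeclareMathOperator{\KL}{KL}\DeclareMathOperator{\erf}{erf}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{What a Randomized Data Release Must Preserve over Many Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Zou, and Kosorok showed that, for one decision and a deterministic release of the context, the worst-case ambiguity of an off-policy evaluation equals a radius of its evaluation weights. We extend this theorem to any known release channel and any number $T$ of decisions, with no overlap condition. The exact formula ranges over whole trajectories. Our main result reduces it to a single decision. For policy values and pairwise comparisons, the ambiguity is determined within absolute constants by one-step radii, in a norm that charges $\sqrt T$ for a mean-zero part of the error and $T$ for the remainder.

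Repetition changes what a release must preserve. A combination of $M$ policy values is identified at a horizon $T\ge M$ only if each value is, and this threshold is sharp. Every value is either identified at all horizons or has worst-case ambiguity tending exponentially fast to the full outcome range. For deterministic releases that determine the behavior policy, we find the exact exponent and a Gaussian limit under positivity conditions. Finally, the smallest exact randomized release has size equal to a linear dimension, and its labels can satisfy any level of local differential privacy.
\end{abstract}

\section{Introduction}

The HeartSteps trial scheduled five decision points a day for six weeks, so one participant's record can contain about 210 decisions \cite{klasnja}. A custodian who publishes such a log may coarsen the context at each decision point or add noise to it. An evaluator then has the actions and the outcome, but only a degraded view of what the policies respond to. How much can off-policy evaluation (OPE) lose when a small loss of context is repeated at every decision?

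Lee, Zou, and Kosorok \cite{lzk} answer this question for one decision and a deterministic release. Their Theorem~2.2 equates the largest width of the identified interval with a behavior-weighted radius of the evaluation weights. The radius vanishes precisely under the exactness criterion of their Theorem~2.1. They name stochastic channels and sequential decisions as the two boundaries of their analysis. We remove both.

Section~\ref{sec:exact} gives an exact formula on the space of trajectories, and Section~\ref{sec:horizon} evaluates it through quantities that involve one decision only. Sections~\ref{sec:long} and~\ref{sec:design} treat long horizons and release design. The results are as follows.
\begin{itemize}[leftmargin=1.25em,itemsep=2pt]
\item \textbf{Exact ambiguity for any channel and horizon.} The worst-case ambiguity is the largest $L^1$ distance from the evaluation to a linear space determined by the release. The radius of \cite{lzk} is the case of one decision and one released value.
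\item \textbf{Reduction to one decision.} The ambiguity of a policy value lies between $1/48$ and $4$ times a one-step radius truncated at one. A similar formula holds for pairwise comparisons. The constants do not depend on the horizon, the channel, the policies, or the number of actions.
\item \textbf{Cancellation and long horizons.} Cancellation among $M$ unidentified values can produce an identified combination at horizon $M-1$, but at no longer horizon. We find the limiting ambiguity of every linear combination. For a class of deterministic releases, a relative-entropy radius gives the exact asymptotics of a value.
\item \textbf{Smallest exact release.} With bounded weights, at most $1+MK$ randomized labels preserve $M$ policy values with $K$ actions at all horizons. We determine the minimum. A deterministic release can need $2^M$ labels.
\end{itemize}

Sequential OPE with hidden variables has been studied under sensitivity models, in which the dependence of behavior on the hidden variable is unknown but bounded \cite{namkoong,kallus,bruns,kausik}. Here that dependence is known, and the target policies may also use the withheld context. Our reduction is related to recent constant-factor formulas for the total variation distance between product measures \cite{akvz,smirnov}. The present problem also involves adaptive dynamics and a minimization over all functions of the released trajectory. The duality in Section~\ref{sec:exact} follows the pattern of optimal recovery \cite{donoho}. Appendix~\ref{app:position} identifies the earlier ideas used in the proofs and states the limits of the results.

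\section{Exactness and worst-case ambiguity under a release channel}
\label{sec:exact}

Let $\cH$ and $\cG$ be standard Borel spaces of contexts and labels, and put $\cX=\cH\times\{1,\ldots,K\}$. All functions are measurable. A trajectory is $\omega=(H_1,A_1,\ldots,H_T,A_T)\in\cX^T$, and $\omega_{<t}$ is its part before time $t$. The context $H_t$ is drawn from an unknown kernel $p_t(\cdot\mid\omega_{<t})$, and the action $A_t$ from a known behavior policy $\mu(\cdot\mid H_t)$. An outcome $Y\in[0,1]$ is then drawn from an unknown kernel given $\omega$, with mean $y(\omega)$. The unknown kernels form an \emph{environment}, and they are unrestricted.

A \emph{release channel} is a known kernel $\kappa(dg\mid h)$. Given $(\omega,Y)$, labels $G_t\sim\kappa(\cdot\mid H_t)$ are drawn independently. The \emph{released law} is the law of $(G_{1:T},A_{1:T},Y)$. We do not assume that $\mu$ is positive.

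\subsection{Evaluations and recoverable coefficients}

We encode the kernels $p_t$ by a measure $\nu$ on $\cX^T$, called the \emph{dynamics}:
\[
 \int F\,d\nu=\int p_1(dh_1)\sum_{a_1}\cdots\int p_T(dh_T\mid\omega_{<T})\sum_{a_T}F(\omega).
\]
Let $\cN_T$ be the set of all dynamics. Write $\nu_P$ for the dynamics with $p_t\equiv P$. We view a policy as the function $\pi(h,a)=\pi(a\mid h)$ on $\cX$, and set $\pi^{\otimes T}(\omega)=\prod_t\pi(a_t\mid h_t)$. Its trajectory law is $\pi^{\otimes T}\nu$, and its value is $V(\pi)=\int\pi^{\otimes T}y\,d\nu$.

For distinct known target policies $\pi_1,\ldots,\pi_M$ and $b\in\mathbb R^M$, put
\[
 V_b=\sum_jb_jV(\pi_j)=\int\alpha_b\,y\,d\nu,
 \qquad \alpha_b=\sum_jb_j\pi_j^{\otimes T}.
\]
The \emph{worst-case ambiguity} $\Omega_T(b)$ is the supremum of the difference in $V_b$ between two environments with the same released law. It is the largest width of the sharp identified interval, and it is a seminorm in $b$. The release is \emph{exact} for $b$ if $\Omega_T(b)=0$. For a value and a comparison we write $\Omega_T(\pi)$ and $\Omega_T(\pi_+-\pi_-)$.

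The release enters through the linear space
\[
 \cL_T=\bigl\{\omega\mapsto\mu^{\otimes T}(\omega)\,\E[c(G_{1:T},A_{1:T})\mid\omega]:\ c\text{ bounded}\bigr\},
 \qquad \cL=\cL_1,
\]
where the expectation is taken under the channel. If $F\in\cL_T$ is generated by $c$, then $\int Fy\,d\nu=\E[c(G_{1:T},A_{1:T})Y]$, which the released law determines.

\subsection{Worst-case ambiguity}

\begin{theorem}[Ambiguity as a distance to the recoverable space]
\label{thm:exact}
For every channel, horizon, and $b$,
\begin{equation}\label{eq:exact}
 \Omega_T(b)=\sup_{\nu\in\cN_T}\ \inf_{F\in\cL_T}\int|\alpha_b-F|\,d\nu .
\end{equation}
If $\cG$ is finite, then also $\Omega_T(b)=\min_{F\in\cL_T}\sup_{\nu\in\cN_T}\int|\alpha_b-F|\,d\nu$, and the release is exact for $b$ if and only if $\alpha_b\in\cL_T$.
\end{theorem}

For one decision and finitely many labels, the theorem reads
\begin{equation}\label{eq:onestep}
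 \Omega_1(b)=\min_c\sup_h\sum_a\Bigl|\alpha_b(h,a)-\mu(a\mid h)\sum_g\kappa(g\mid h)c(g,a)\Bigr| .
\end{equation}
Taking $\cH$ to be one fiber of a deterministic release gives Theorem~2.2 of \cite{lzk}.

With infinitely many labels, the order in \eqref{eq:exact} matters. Suppose that Gaussian noise is added to a real context and that $\mu$ is uniform. A threshold policy is then identified by deconvolution. It has no uniform approximation from $\cL$, whose members are continuous in $h$.

Formula \eqref{eq:exact} does not show how ambiguity grows with $T$, and even for finite spaces its size is exponential in $T$. The next section addresses both points.

\section{Worst-case ambiguity from a single decision}
\label{sec:horizon}

For a law $P$ on $\cH$ and a bounded function $x$ on $\cX$, write $\av{x}=\int\sum_ax(h,a)\,P(dh)$. A bounded function $f$ is \emph{$\pi$-centered} if $\sum_a\pi(a\mid h)f(h,a)=0$ for every $h$. Define the seminorm
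\[
 \|x\|_{\pi,P,T}=\inf_{f\ \pi\text{-centered}}\Bigl\{T\,\av{|x-\pi f|}+\sqrt{T\,\av{\pi f^2}}\Bigr\}.
\]
It splits an error into a part $\pi f$ that accumulates like a martingale and a remainder that accumulates linearly. Set
\[
 \rho_T(x;\pi)=\sup_P\inf_{q\in\cL}\|x-q\|_{\pi,P,T},
 \qquad r_T(\pi)=\rho_T(\pi;\pi).
\]
We call $r_T(\pi)$ the \emph{horizon radius}. It involves one context, one action, and one label, and $T$ enters only as a coefficient. A bar denotes truncation at one: $\bar r=\min(1,r)$.

\subsection{Policy values}

\begin{theorem}[Ambiguity of a value as a horizon radius]
\label{thm:value}
For every channel, behavior policy, target policy, and $T\ge1$,
\[
 \tfrac1{48}\,\bar r_T(\pi)\le\Omega_T(\pi)\le4\,\bar r_T(\pi).
\]
Moreover, $r_1(\pi)=\Omega_1(\pi)$ and $\sqrt T\,\Omega_1(\pi)\le r_T(\pi)\le T\,\Omega_1(\pi)$.
\end{theorem}

For finite $\cH$ and $\cG$, the radius is the value of a second-order cone program whose size does not depend on $T$ (Appendix~\ref{app:dual}). Both growth rates in the theorem occur, even when all action probabilities are bounded away from zero. Below, $\asymp$ means equality within absolute constant factors.

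\begin{proposition}[Square-root and linear growth]
\label{prop:examples}
Let $\cH=\{-1,1\}$, $K=2$, and $0<\delta\le1/4$, and let the release have a single label.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\mu(1\mid h)=1/2$ and $\pi(1\mid h)=1/2+h\delta$, then $\Omega_T(\pi)\asymp\min(1,\sqrt T\delta)$.
\item If $\mu(1\mid h)=1/2+h\delta$ and $\pi(1\mid h)=3/4$, then $\Omega_T(\pi)\asymp\min(1,T\delta)$.
\end{enumerate}
\end{proposition}

The single-decision radius has order $\delta$ in both cases. The ambiguity reaches constant order after about $\delta^{-2}$ decisions in (a), and after about $\delta^{-1}$ decisions in (b). Thus the radius of \cite{lzk} does not determine sequential ambiguity.

\subsection{Pairwise comparisons}

A comparison of two nearby policies can be much less ambiguous than either value, so it needs its own formula.

\begin{theorem}[Ambiguity of a comparison]
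\label{thm:contrast}
Let $T\ge2$. For policies $\pi_+,\pi_-$, put $\pi=(\pi_++\pi_-)/2$, $x=(\pi_+-\pi_-)/2$, and
\[
 \rho=\rho_T(x;\pi),\qquad d=\sup_P\|x\|_{\pi,P,T},\qquad r=\max\{r_T(\pi_+),r_T(\pi_-)\}.
\]
Then, for every channel and behavior policy,
\[
 \Omega_T(\pi_+-\pi_-)\asymp\bar\rho+\bar d\,\bar r .
\]
\end{theorem}

The first term measures how well the release preserves the difference between the policies. The second is the separation of the policies times the ambiguity of their values. It is absent at $T=1$, where the ambiguity equals $2\rho$. It arises because early actions carry information about which policy is running. The environment can use that information to decide how the outcome depends on later withheld contexts.

\section{Cancellation and long horizons}
\label{sec:long}

\subsection{Exactness and limiting ambiguity}

Lee et al.\ \cite{lzk} emphasize that a release can be exact for a comparison without being exact for either value. Theorem~\ref{thm:contrast} rules this out as soon as there are two decisions. The corresponding threshold for a general combination is the number of policies in it.

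\begin{theorem}[Sharp horizon for cancellation]
\label{thm:rigid}
Suppose $b_j\ne0$ for $j=1,\ldots,M$. If $T\ge M$, then
\[
 \Omega_T(b)=0\quad\Longleftrightarrow\quad\Omega_1(\pi_j)=0\ \text{ for every }j .
\]
For every $M\ge2$, there is an instance with $T=M-1$ and $\alpha_b\ne0$ in which $\Omega_T(b)=0$ and every $\Omega_1(\pi_j)$ is positive.
\end{theorem}

As the horizon grows, partial cancellation disappears as well.

\begin{theorem}[Limiting ambiguity]
\label{thm:limit}
For every channel and policy,
\[
 1-\Omega_T(\pi)\le2\exp\{-T\,\Omega_1(\pi)^2/6\}.
\]
For every $b$, the sequence $\Omega_T(b)$ is nondecreasing, and
\[
 \lim_{T\to\infty}\Omega_T(b)=\sum_{j:\ \Omega_1(\pi_j)>0}|b_j| .
\]
\end{theorem}

\subsection{Exact asymptotics under release-measurable behavior}

The constants in Theorem~\ref{thm:value} can be removed asymptotically when a deterministic release determines the behavior policy. This includes uniformly randomized logging.

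\begin{theorem}[Ambiguity through a relative-entropy radius]
\label{thm:chernoff}
Suppose that $G_t=R(H_t)$ takes finitely many values, that $\mu(a\mid h)$ is a positive function of $(R(h),a)$, and that $\pi\ge p_0>0$. Put $B=\{1+\log^2(1/p_0)\}^{1/2}$ and
\[
 C=\max_{g\in R(\cH)}\ \min_q\ \sup_{h:\,R(h)=g}\KL\{q\,\|\,\pi(\cdot\mid h)\},
\]
where $q$ ranges over distributions on the actions. Then, for every $T$,
\begin{equation}\label{eq:exponent}
 \tfrac12e^{-TC-2B\sqrt T}\le1-\Omega_T(\pi)\le e^{-TC+2B\sqrt T}.
\end{equation}
Moreover, as $T\to\infty$, uniformly over all such instances with the same $p_0$,
\begin{equation}\label{eq:erf}
 \Omega_T(\pi)=\erf\bigl(\sqrt{TC}\bigr)+o(1),
 \qquad \erf(z)=\tfrac2{\sqrt\pi}\int_0^ze^{-t^2}dt .
\end{equation}
\end{theorem}

For example, take Proposition~\ref{prop:examples}(a) with $\delta=0.025$. The single-decision ambiguity is $0.05$, while the leading term of \eqref{eq:erf} at $T=210$ is about $0.53$.

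Because \eqref{eq:erf} is uniform, it also applies to releases chosen as a function of $T$. Within this class, minimizing $C$ over refinements of a release minimizes the ambiguity of $V(\pi)$ up to $o(1)$.

\section{Finite-category randomized releases}
\label{sec:design}

By Theorem~\ref{thm:limit}, a fixed release keeps the ambiguity of a value away from one at all horizons only if it is exact. We therefore ask how many labels exactness requires. Following \cite{lzk}, a \emph{contract} is a finite set $\mathcal E$ of directions $b$. Assume that $\mu>0$, that the weights $w_j=\pi_j/\mu$ are bounded, and that each policy has a nonzero coefficient in some $b\in\mathcal E$. Define two spaces of functions on $\cH$:
\[
 \mathcal W_1=\operatorname{span}\Bigl\{1,\ \sum_jb_jw_j(\cdot,a):b\in\mathcal E,\ a\le K\Bigr\},\qquad
 \mathcal W_\infty=\operatorname{span}\{1,\ w_j(\cdot,a):j\le M,\ a\le K\}.
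\]

\begin{corollary}[Smallest exact release]
\label{cor:labels}
The least number of labels in a channel that is exact for every $b\in\mathcal E$ equals $\dim\mathcal W_1$ when $T=1$. It equals $\dim\mathcal W_\infty$ whenever every $b\in\mathcal E$ has at most $T$ nonzero entries. In both cases, for every $\varepsilon>0$, the minimum is attained by a channel with $\kappa(g\mid h)\le e^\varepsilon\kappa(g\mid h')$ for all $g,h,h'$.
\end{corollary}

For a contract of values and pairwise comparisons, this settles every horizon. To compare with deterministic releases, let $\cH=\{1,2\}^M$, let behavior be uniform on two actions, and let $\pi_j$ play action $h_j$. Then $M+1$ randomized labels are necessary and sufficient. A deterministic release with fewer than $2^M$ labels merges two contexts that differ in some coordinate $j$. By \eqref{eq:onestep}, it has $\Omega_1(\pi_j)=1$.

\section{Discussion}

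A release that is adequate for one decision need not be adequate for several. Cancellation between policies no longer gives exactness, and the errors left by the release accumulate at different rates. The horizon radius accounts for these rates, so a custodian can assess a proposed channel at the intended horizon by a single-decision calculation. Proposition~\ref{prop:examples} shows that withholding a variable used by the behavior policy can be more costly than withholding one used by the target.

Randomization can remove ambiguity with few labels. This is a statement about identification, and the resulting estimator may have large variance when $\varepsilon$ is small or $T$ is large. The privacy guarantee covers the labels only, since actions and outcomes are released unchanged.

\appendix

\section{Exactness and worst-case ambiguity under a release channel}

This appendix proves Theorem~\ref{thm:exact} together with a dual form that is used for the later lower bounds. We begin with three elementary facts. For a function $u$ on $\cX$, write $u_t=u(H_t,A_t)$.
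\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item The set $\cN_T$ is convex. Indeed, $\nu\in\cN_T$ if and only if $K^{-T}\nu$ is a probability law under which each $A_t$ is uniform given $(\omega_{<t},H_t)$. This condition is preserved by mixtures.
\item If $q_1,\ldots,q_T\in\cL$, then $q_1\otimes\cdots\otimes q_T\in\cL_T$. If $F\in\cL_T$ and all but $S$ of its $T$ arguments are fixed, the resulting function lies in $\cL_S$. Both statements follow from the conditional independence of the labels.
\item Suppose $u$ is bounded and $\av{uq}=0$ for all $q\in\cL$. If each $\theta_t$ is a bounded function of $\omega_{<t}$, then $(\sum_t\theta_tu_t)\nu_P$ annihilates $\cL_T$. To see this, integrate the $t$th summand over its $t$th argument first and use (F2).
\end{enumerate}
A \emph{witness} is a signed measure $\lambda$ on $\cX^T$ that annihilates $\cL_T$ and satisfies $|\lambda|\le\nu$ for some $\nu\in\cN_T$. We prove \eqref{eq:exact} together with
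\begin{equation}\label{eq:witness}
 \Omega_T(b)=\sup_{\lambda\text{ a witness}}\int\alpha_b\,d\lambda .
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:exact}.}
Take two environments with the same released law, with dynamics $\nu,\nu'$ and outcome means $y,y'$. For $F\in\cL_T$ generated by $c$, the integral $\int F(y-\frac12)\,d\nu$ equals $\E[c(G_{1:T},A_{1:T})(Y-\frac12)]$, so it is the same in both. Also $\int\alpha_b\,d\nu=\sum_jb_j=\int\alpha_b\,d\nu'$. Hence
\[
 V_b-V_b'=\int(\alpha_b-F)(y-\tfrac12)\,d\nu-\int(\alpha_b-F)(y'-\tfrac12)\,d\nu'
 \le\int|\alpha_b-F|\,d\,\frac{\nu+\nu'}2 .
\]
By (F1), $\Omega_T(b)$ is at most the right side of \eqref{eq:exact}.

Fix $\nu$. The Hahn--Banach theorem in $L^1(\nu)$ gives $\zeta$ with $|\zeta|\le1$ such that $\zeta\nu$ annihilates $\cL_T$ and $\int\alpha_b\zeta\,d\nu=\inf_F\int|\alpha_b-F|\,d\nu$. So the right side of \eqref{eq:exact} is at most that of \eqref{eq:witness}.

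Now write any witness as $\lambda=\zeta\nu$ with $|\zeta|\le1$. Consider two environments with dynamics $\nu$ and Bernoulli outcomes of means $(1\pm\zeta)/2$. They give the same law to $(G_{1:T},A_{1:T})$. Their values of $\E[c(G_{1:T},A_{1:T})Y]$ differ by $\int F\,d\lambda=0$ for every bounded $c$. Since $Y$ is binary, the released laws agree. The two values of $V_b$ differ by $\int\alpha_b\,d\lambda$. This proves \eqref{eq:exact} and \eqref{eq:witness}.

Suppose next that $\cG$ is finite, so that $\cL_T$ has finite dimension. We use the minimax theorem \cite{sion}: for a separately continuous convex--concave function on a product of convex sets, one of them compact, the infimum and supremum commute. Choose finitely many trajectories such that only the zero member of $\cL_T$ vanishes at all of them. Let $\nu_0\in\cN_T$ give each of them positive mass. For $0<\theta<1$, the set
\[
 \mathcal K=\Bigl\{F\in\cL_T:\int|\alpha_b-F|\,d\nu_0\le\Omega_T(b)/\theta\Bigr\}
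\]
is compact and convex. For any $\nu$, the infimum in \eqref{eq:exact} at $(1-\theta)\nu+\theta\nu_0$ is attained and is at most $\Omega_T(b)$. Its minimizer lies in $\mathcal K$ and satisfies $\int|\alpha_b-F|\,d\nu\le\Omega_T(b)/(1-\theta)$. The minimax theorem on $\mathcal K\times\cN_T$, followed by $\theta\downarrow0$, gives $\inf_F\sup_\nu\int|\alpha_b-F|\,d\nu\le\Omega_T(b)$. The reverse inequality follows from \eqref{eq:exact}.

Finally, $\sup_\nu\int|\cdot|\,d\nu$ is a norm on bounded functions. The distance to a finite-dimensional subspace is attained, and it is zero only for members of that subspace. \qed

\medskip
The next lemma lets an initial block of decisions reweight the policies.

\begin{lemma}[Reweighting by early actions]
\label{lem:select}
Let $\nu\in\cN_S$, let $|\varphi|\le1$ on $\cX^S$, and put $\beta_j=\int\varphi\,\pi_j^{\otimes S}d\nu$. Then
\[
 \Omega_{S+T}(b)\ge\Omega_T(\beta_1b_1,\ldots,\beta_Mb_M).
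\]
In particular, $\Omega_T(b)$ is nondecreasing in $T$.
\end{lemma}

\paragraph{Proof.}
Let $\lambda$ be a witness at horizon $T$ with $|\lambda|\le\nu'$. The measure $(\varphi\nu)\otimes\lambda$ annihilates $\cL_{S+T}$ by (F2), and it is dominated by $\nu\otimes\nu'\in\cN_{S+T}$. Its integral against $\alpha_b$ is $\sum_j\beta_jb_j\int\pi_j^{\otimes T}d\lambda$. Apply \eqref{eq:witness}. Monotonicity is the case $\varphi=1$. \qed

\section{Worst-case ambiguity from a single decision}

We first dualize the one-step seminorm. We then construct approximations for the upper bounds and witnesses for the lower bounds, and use them to prove Theorems~\ref{thm:value} and~\ref{thm:contrast}. Directly from the definition,
\begin{equation}\label{eq:scale}
 \frac ST\,\|x\|_{\pi,P,T}\le\|x\|_{\pi,P,S}\le\sqrt{\frac ST}\,\|x\|_{\pi,P,T}\qquad(1\le S\le T).
\end{equation}

\subsection{The one-step dual}
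\label{app:dual}

For a function $u$ on $\cX$, put $v(h)=\sum_a\pi(a\mid h)u(h,a)$. Call $u$ a \emph{$(\pi,P,T)$-test} if
\[
 |u|\le1,\qquad\av{\pi(u-v)^2}\le1/T .
\]
A multiple of a test by a number in $[-1,1]$ is again a test. We say that $u$ annihilates a space $\cV$ if $\av{uq}=0$ for all $q\in\cV$.

\begin{lemma}[One-step duality]
\label{lem:dual}
For every linear space $\cV$ of bounded functions on $\cX$ and every bounded $x$,
\[
 \inf_{q\in\cV}\|x-q\|_{\pi,P,T}=\max\{T\av{ux}:u\text{ is a $(\pi,P,T)$-test annihilating }\cV\}.
\]
\end{lemma}

\paragraph{Proof.}
For a test $u$ and a $\pi$-centered $f$, the Cauchy--Schwarz inequality gives
\[
 T\av{u\pi f}=T\av{\pi(u-v)f}\le\sqrt{T\av{\pi f^2}} .
\]
Together with $|u|\le1$, this yields $T\av{ux'}\le\|x'\|_{\pi,P,T}$ for every bounded $x'$. Taking $x'=x-q$ proves one inequality.

Conversely, the Hahn--Banach theorem gives a linear functional $\Lambda$ that is dominated by $\|\cdot\|_{\pi,P,T}$, vanishes on $\cV$, and has $\Lambda(x)$ equal to the infimum. Since $|\Lambda(x')|\le T\av{|x'|}$, we can write $\Lambda(x')=T\av{ux'}$ with $|u|\le1$. For $f=u-v$,
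\[
 T\av{\pi f^2}=\Lambda(\pi f)\le\sqrt{T\av{\pi f^2}},
\]
so $u$ is a test. \qed

\paragraph{Computation.}
For finite $\cH$ and $\cG$, substitute $\lambda(h,a)=P(h)u(h,a)$. Then $r_T(\pi)$ is the maximum of $T\sum_{h,a}\lambda(h,a)\pi(a\mid h)$ over probability vectors $P$ and arrays $\lambda$ satisfying
\[
 |\lambda(h,a)|\le P(h),\qquad
 \sum_h\frac{\operatorname{Var}_{\pi(\cdot\mid h)}\lambda(h,\cdot)}{P(h)}\le\frac1T,\qquad
 \sum_h\lambda(h,a)\mu(a\mid h)\kappa(g\mid h)=0
\]
for all $h,g,a$, with $0/0=0$. This is a second-order cone program.

\subsection{Product approximations under adaptive dynamics}

The best one-step approximation depends on the law of the context. The relevant law at time $t$ depends in turn on the approximations made earlier. The following lemma therefore chooses them forward in time.

\begin{lemma}[Coefficient bound]
\label{lem:coef}
Fix a policy $\pi$ and $\nu\in\cN_T$. For $i=1,\ldots,k$, let $x_i$ be bounded, let $\cV_i$ be $\cL$ or $\{0\}$, and let $s_i>\sup_P\inf_{q\in\cV_i}\|x_i-q\|_{\pi,P,T}$. There are $x_{i,t}\in x_i+\cV_i$ such that the polynomial
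\[
 F(z)=\bigotimes_{t=1}^T\Bigl(\pi+\sum_{i=1}^kz_ix_{i,t}\Bigr)=\sum_{n_1,\ldots,n_k\ge0}F_n\,z_1^{n_1}\cdots z_k^{n_k}
\]
satisfies $\int|F_n|\,d\nu\le e\prod_i(ks_i)^{n_i}$ for every $n$.
\end{lemma}

\paragraph{Proof.}
Let $z$ be uniform on the complex torus $|z_i|=1/(ks_i)$. Let $F^{(t)}$ be the product of the first $t$ factors, and let $\nu_t\in\cN_t$ be given by $p_1,\ldots,p_t$. Put $J_t=\E_z\int|F^{(t)}(z)|\,d\nu_t$, with $J_0=1$. Since $\E_zF^{(t)}(z)=\pi^{\otimes t}$, we have $J_t\ge1$.

Suppose the factors before time $t$ have been chosen. Define a probability law by
\[
 P(\cdot)=J_{t-1}^{-1}\,\E_z\int|F^{(t-1)}(z)|\,p_t(\cdot\mid\omega_{<t})\,d\nu_{t-1}.
\]
By the choice of $s_i$, there is $x_{i,t}=\pi f_i+\eta_i$ in $x_i+\cV_i$, with $f_i$ $\pi$-centered and
\begin{equation}\label{eq:split}
 T\av{|\eta_i|}+\sqrt{T\av{\pi f_i^2}}\le s_i .
\end{equation}
The complex function $f=\sum_iz_if_i$ is $\pi$-centered, so at each context
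\[
 \sum_a\pi|1+f|\le\Bigl(1+\sum_a\pi|f|^2\Bigr)^{1/2}\le1+\tfrac12\sum_a\pi|f|^2 .
\]
Also $|f|^2\le k^{-1}\sum_if_i^2/s_i^2$ on the torus. Therefore
\[
 \sum_a\Bigl|\pi+\sum_iz_ix_{i,t}\Bigr|\le1+\frac1k\sum_i\sum_a\Bigl(\frac{\pi f_i^2}{2s_i^2}+\frac{|\eta_i|}{s_i}\Bigr).
\]
The right side does not depend on $z$, and by \eqref{eq:split} its $P$-integral is at most $1+1/T$. Hence $J_t\le(1+1/T)J_{t-1}$ and $J_T\le e$. The claim follows from $F_n=\E_z[F(z)\prod_iz_i^{-n_i}]$. \qed

\subsection{A stopped witness}

A test need not be small, because its conditional mean $v$ is unrestricted in $[-1,1]$. A product of $T$ factors built from it can therefore be exponentially large. We absorb $v$ into a change of dynamics and stop the remaining martingale.

\begin{lemma}[Witness from a one-step test]
\label{lem:stop}
Let $u$ be a $(\pi,P,T)$-test that annihilates $\cL$ and satisfies $T|\av{u\pi}|\le1$. There are a witness $\lambda$, a law $P'$ on $\cH$, and a function $X:\cX^T\to[0,3T]$ such that, for every policy $\pi'$,
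\[
 \int\pi'^{\otimes T}d\lambda=\frac1{24}\av{u\pi'}\,I(\pi'),
 \qquad I(\pi')=\int X\,\pi'^{\otimes T}d\nu_{P'} .
\]
Moreover, $I(\pi)\ge T/2$.
\end{lemma}

\paragraph{Proof.}
Set
\[
 \gamma=1+\tfrac14\av{u\pi},\qquad P'=\gamma^{-1}(1+v/4)P,\qquad\psi=\frac{u-v}{4+v}.
\]
Then $P'$ is a probability law, $1+u/4=(1+v/4)(1+\psi)$, and $0<1+\psi\le5/3$. Also $3/4\le\gamma^t\le e^{1/4}$ for $0\le t\le T$. Define
\[
 U_t=\prod_{i\le t}(1+u_i/4),\qquad N_t=\prod_{i\le t}(1+\psi_i),\qquad\tau=T\wedge\inf\{t:N_t>2\},
\]
and put
\begin{equation}\label{eq:lambda}
 \lambda=\frac16(U_\tau-1)\nu_P=\frac1{24}\sum_{t=1}^T\ind\{\tau\ge t\}U_{t-1}u_t\,\nu_P .
\end{equation}
The event $\{\tau\ge t\}$ depends only on $\omega_{<t}$, so $\lambda$ annihilates $\cL_T$ by (F3).

Let $\nu'$ be the dynamics that draws $H_t$ from $P'$ on $\{\tau\ge t\}$ and from $P$ otherwise. Then $U_\tau\nu_P=\gamma^\tau N_\tau\nu'$, and $\gamma^\tau N_\tau\le e^{1/4}\cdot10/3<5$. Thus $|\lambda|\le(5\nu'+\nu_P)/6$, and $\lambda$ is a witness by (F1).

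Integrating \eqref{eq:lambda} term by term against $\pi'^{\otimes T}$ gives the stated identity, with
\[
 X=\sum_{t=1}^T\ind\{\tau\ge t\}\gamma^{t-1}N_{t-1}\le2e^{1/4}T\le3T .
\]
It remains to bound $I(\pi)$. Under $\pi^{\otimes T}\nu_{P'}$, the $\psi_t$ are independent with mean zero, and
\[
 \E\psi_t^2=\frac1\gamma\Bigl\langle\frac{\pi(u-v)^2}{4(4+v)}\Bigr\rangle_P\le\frac1{9T}.
\]
So $N_t$ is a martingale with $\E(N_\tau-1)^2\le\E(N_T-1)^2\le e^{1/9}-1<1/8$. For $t\le T$, on $\{\tau<t\}$ we have $N_\tau>2$ and hence $N_\tau\le2(N_\tau-1)^2$. Optional stopping gives
\[
 \E[N_{t-1}\ind\{\tau\ge t\}]=1-\E[N_\tau\ind\{\tau<t\}]\ge3/4 .
\]
Therefore $I(\pi)\ge(3/4)^2T\ge T/2$. \qed

\subsection{Policy values}

\paragraph{Proof of Theorem~\ref{thm:value}.}
Let $0<s<\bar r_T(\pi)$. By Lemma~\ref{lem:dual} and rescaling, there are $P$ and a test $u$ annihilating $\cL$ with $T\av{u\pi}=s$. Lemma~\ref{lem:stop} and \eqref{eq:witness} give $\Omega_T(\pi)\ge s/48$. This proves the lower bound.

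The upper bound is trivial if $r_T(\pi)\ge1/4$. Otherwise fix $\nu$ and $r_T(\pi)<s<1/4$. Apply Lemma~\ref{lem:coef} with $k=1$, $x_1=-\pi$, and $\cV_1=\cL$. Then $F(0)=\pi^{\otimes T}$, while $F(1)\in\cL_T$ by (F2), and
\[
 \int|F(1)-F(0)|\,d\nu\le\frac{es}{1-s}\le4s .
\]
Theorem~\ref{thm:exact} gives $\Omega_T(\pi)\le4r_T(\pi)$.

Since $\av{\pi|f|}\le\av{\pi f^2}^{1/2}$, we have $\|x\|_{\pi,P,1}=\av{|x|}$. Hence $r_1(\pi)=\Omega_1(\pi)$ by \eqref{eq:exact}. The last claim is \eqref{eq:scale} with $S=1$. \qed

\paragraph{Proof of Proposition~\ref{prop:examples}.}
By Theorem~\ref{thm:value}, it suffices to bound $r_T(\pi)$. In (a), equation \eqref{eq:onestep} gives $\Omega_1(\pi)=2\delta$, so $r_T(\pi)\ge2\sqrt T\delta$. Taking $q=1/2$ and $f=1-q/\pi$ gives $r_T(\pi)\le\{T\delta^2/(1/4-\delta^2)\}^{1/2}\le3\sqrt T\delta$.

In (b), the function $q=2\mu\pi$ lies in $\cL$, and $f=0$ gives $r_T(\pi)\le2T\delta$. For the lower bound, let $P$ be uniform and put $u(h,a)=-h\,\mu(a\mid-h)$. Then $|u|\le1$, $u$ annihilates $\cL$, $\av{u\pi}=\delta/2$, and $\av{\pi(u-v)^2}\le\delta^2$. So $u/\max(1,\delta\sqrt T)$ is a test. Lemma~\ref{lem:dual} gives $r_T(\pi)\ge\frac12\min(T\delta,\sqrt T)\ge\frac12\min(T\delta,1)$. \qed

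\subsection{Pairwise comparisons}

\paragraph{Proof of Theorem~\ref{thm:contrast}.}
Write $\Omega=\Omega_T(\pi_+-\pi_-)$. If $f$ is $\pi_\pm$-centered, then $f'=f\pi_\pm/\pi$, with $0/0=0$, is $\pi$-centered. It satisfies $\pi f'=\pi_\pm f$ and $\pi f'^2\le2\pi_\pm f^2$, because $\pi_\pm\le2\pi$. Thus $\rho_T(\pi_\pm;\pi)\le\sqrt2\,r$. Since $\rho_T(\cdot\,;\pi)$ is a seminorm,
\begin{equation}\label{eq:basic}
 r_T(\pi)\le\sqrt2\,r,\qquad\rho\le\min(d,\sqrt2\,r).
\end{equation}
Next apply Lemma~\ref{lem:coef} with $k=1$, $x_1=x$, and $\cV_1=\{0\}$. Here $F(\pm1)=\pi_\pm^{\otimes T}$, so for every $\nu$,
\begin{equation}\label{eq:tv}
 \int|\pi_\pm^{\otimes T}-\pi^{\otimes T}|\,d\nu\le4d\qquad\text{if }d<1/4 .
\end{equation}
The theorem follows from three inequalities:
\[
 \text{(i) }\ \Omega\le192(\bar\rho+\bar d\bar r),\qquad
 \text{(ii) }\ \bar d\bar r\le2880\,\Omega,\qquad
 \text{(iii) }\ \bar\rho\le48\,\Omega+34\,\bar d\bar r .
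\]

\paragraph{Upper bound (i).}
If $d\ge1/24$, then $\Omega\le\Omega_T(\pi_+)+\Omega_T(\pi_-)\le8\bar r\le192\bar d\bar r$. If $d<1/24\le r$, take $F=0$ in \eqref{eq:exact}. Then \eqref{eq:tv} gives $\Omega\le8d\le192\bar d\bar r$.

Suppose that $d,r<1/24$, and fix $\nu$. Apply Lemma~\ref{lem:coef} with $k=3$ and
\[
 (x_1,\cV_1)=(x,\{0\}),\qquad(x_2,\cV_2)=(-\pi,\cL),\qquad(x_3,\cV_3)=(-x,\cL).
\]
By \eqref{eq:basic}, we may take $s_1>d$, $s_2>\sqrt2\,r$, and $s_3>\rho$, all at most $1/12$. The factors of $F(1,1,1)$ and $F(-1,1,-1)$ are $(\pi+x_{2,t})\pm(x+x_{3,t})$, which lie in $\cL$. So both functions lie in $\cL_T$. Also $F(\pm1,0,0)=\pi_\pm^{\otimes T}$. The approximation error
\[
 \{F(1,1,1)-F(-1,1,-1)\}-\{F(1,0,0)-F(-1,0,0)\}
\]
equals $2\sum F_n$, summed over $n$ with $n_1+n_3$ odd and $(n_2,n_3)\ne(0,0)$. Each such $n$ has $n_3\ge1$, or has both $n_1\ge1$ and $n_2\ge1$. Since $3s_i\le1/4$, the error has $L^1(\nu)$ norm at most $2e(4/3)^3(3s_3+9s_1s_2)$. Letting each $s_i$ decrease to its limit gives $\Omega\le39\rho+165\,dr$.

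\paragraph{Lower bound (ii).}
Put $S=\lfloor T/2\rfloor$, so that $S\ge T/3$ and $T-S\ge T/2$. Let $0<s<\bar d/3$. By \eqref{eq:scale} and Lemma~\ref{lem:dual} with $\cV=\{0\}$, there are $P$ and a $(\pi,P,S)$-test $u$ with $S\av{ux}=s$.

Let $\E_\pm$ denote expectation under $\pi_\pm^{\otimes S}\nu_P$. Under these laws, the variables $(u-v)(H_t,A_t)$ are i.i.d.\ and bounded by $2$. Their mean is $\pm s/S$, because $\sum_ax(h,a)=0$. Their second moment is at most $2/S$, because $\pi_\pm\le2\pi$. Let $Z_t$ be their partial sums, and put $\sigma=S\wedge\inf\{t:|Z_t|>3\}$.

The accumulated drift is at most $s\le1$ in absolute value. Kolmogorov's maximal inequality therefore bounds the probability of $\{\sigma<S\}$ by $2/2^2=1/2$ under either law. So $\E_\pm\sigma\ge S/2$, and Wald's identity gives $\E_+Z_\sigma-\E_-Z_\sigma\ge s$.

Since $|Z_\sigma|\le5$, the function $\varphi=(Z_\sigma-\E_-Z_\sigma)/10$ satisfies $|\varphi|\le1$, $\E_-\varphi=0$, and $\E_+\varphi\ge s/10$. Lemma~\ref{lem:select}, Theorem~\ref{thm:value}, and \eqref{eq:scale} give
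\[
 \Omega\ge\frac s{10}\,\Omega_{T-S}(\pi_+)\ge\frac s{10}\cdot\frac{\bar r_T(\pi_+)}{96}.
\]
Centering at $\E_+Z_\sigma$ gives the same bound with $\pi_-$. Letting $s\uparrow\bar d/3$ proves (ii).

\paragraph{Lower bound (iii).}
If $d\ge1/24$ or $r\ge1/24$, then \eqref{eq:basic} gives $\bar\rho\le34\bar d\bar r$. Otherwise let $0<s<\rho$. Choose $P$ and a $(\pi,P,T)$-test $u$ annihilating $\cL$ with $T\av{ux}=s$. By Lemma~\ref{lem:dual} and \eqref{eq:basic}, $T|\av{u\pi}|\le\sqrt2\,r\le1$, so Lemma~\ref{lem:stop} applies. Since $|X-3T/2|\le3T/2$, inequality \eqref{eq:tv} gives
\[
 |I(\pi_\pm)-I(\pi)|\le6Td\le T/4 .
\]
In particular $I(\pi_\pm)\ge T/4$. Using $\pi_\pm=\pi\pm x$ and \eqref{eq:witness},
\[
 24\,\Omega\ge\av{ux}\{I(\pi_+)+I(\pi_-)\}+\av{u\pi}\{I(\pi_+)-I(\pi_-)\}\ge\frac s2-12\sqrt2\,dr .
\]
Letting $s\uparrow\rho$ proves (iii). \qed

\section{Cancellation and long horizons}

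This appendix proves the results of Section~\ref{sec:long}. Only its second subsection restricts the channel and the policies.

\subsection{Exactness and limiting ambiguity}

\paragraph{Proof of Theorem~\ref{thm:rigid}.}
If every $\Omega_1(\pi_j)$ vanishes, then every $\Omega_T(\pi_j)$ vanishes by Theorem~\ref{thm:value}, and so does $\Omega_T(b)$.

Conversely, fix $j$. For each $k\ne j$, choose $(h_k,a_k)$ with $\pi_j(a_k\mid h_k)\ne\pi_k(a_k\mid h_k)$. Apply Lemma~\ref{lem:select} with $S=1$, the context fixed at $h_k$, and $\varphi=\ind\{a=a_k\}-\pi_k(a_k\mid h_k)$. This gives $\beta_k=0$ and $\beta_j\ne0$. After these $M-1$ applications, for some $\beta>0$,
\[
 \Omega_T(b)\ge\beta\,\Omega_{T-M+1}(\pi_j)\ge\beta\,\Omega_1(\pi_j).
\]

For sharpness, take $\cH=\{-1,1\}$, two actions, uniform behavior, and a single label. Then $\cL$ consists of the functions of the action alone. Put
\[
 \pi_j(1\mid h)=\frac14+\frac h8+\frac{j-1}{2M},\qquad b_j=(-1)^{M-j}\binom{M-1}{j-1}.
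\]
No $\pi_j$ lies in $\cL$, but $\pi_j=\pi_1+(j-1)x$ with $0\ne x\in\cL$. At $T=M-1$, the function $\alpha_b$ is the $(M-1)$th finite difference of the polynomial $s\mapsto(\pi_1+sx)^{\otimes T}$. Hence $\alpha_b=(M-1)!\,x^{\otimes T}\in\cL_T$. Theorem~\ref{thm:exact} completes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:limit}.}
Let $0<\delta<\Omega_1(\pi)$. By \eqref{eq:witness}, there are $P$ and $u$ annihilating $\cL$ with $|u|\le1$ and $\av{u\pi}=\delta$. Put $\theta=\delta/6\le1/6$, $\zeta_0=0$, and
\[
 \zeta_t=\zeta_{t-1}+\theta(1-\zeta_{t-1}^2)u_t .
\]
Since $1\pm\zeta_t=(1\pm\zeta_{t-1})\{1\pm\theta(1\mp\zeta_{t-1})u_t\}$, we have $|\zeta_t|<1$. So $\zeta_T\nu_P$ is a witness by (F3). The ratio $D_t=(1-\zeta_t)/(1+\zeta_t)$ satisfies
\[
 \frac{D_t}{D_{t-1}}=1-\frac{2\theta u_t}{1+\theta(1-\zeta_{t-1})u_t}
 \le1-2\theta u_t+\frac{4\theta^2}{1-2\theta}\le1-2\theta u_t+6\theta^2 .
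\]
Under $\pi^{\otimes T}\nu_P$, the $u_t$ are independent with mean $\delta$, so $\E D_T\le(1-\delta^2/6)^T$. Hence $1-\Omega_T(\pi)\le\E(1-\zeta_T)\le2\E D_T\le2e^{-T\delta^2/6}$. Let $\delta\uparrow\Omega_1(\pi)$.

For general $b$, put $J=\{j:\Omega_1(\pi_j)>0\}$. Lemma~\ref{lem:select} gives monotonicity. Theorem~\ref{thm:value} and the triangle inequality give $\Omega_T(b)\le\sum_{j\in J}|b_j|$.

Choose a finitely supported $P$ under which the policies induce distinct laws of $(H_1,A_1)$. By the law of large numbers, there are partitions $E_1,\ldots,E_M$ of $\cX^S$ with $\int_{E_j}\pi_j^{\otimes S}d\nu_P\to1$ as $S\to\infty$. For $j\in J$, the first part gives witnesses $\lambda_j$ at horizon $S$ with $|\lambda_j|\le\nu_j\in\cN_S$ and $\int\pi_j^{\otimes S}d\lambda_j\to1$. Set
\[
 \lambda=\sum_{j\in J}\operatorname{sgn}(b_j)\,(\ind_{E_j}\nu_P)\otimes\lambda_j .
\]
It annihilates $\cL_{2S}$ by (F2). It is dominated by any dynamics that follows $\nu_P$ for $S$ steps and then follows $\nu_j$ on $E_j$ for $j\in J$. So it is a witness. Since $|\int\pi_k^{\otimes S}d\lambda_j|\le1$ for all $j,k$, we obtain $\int\alpha_b\,d\lambda\to\sum_{j\in J}|b_j|$. \qed

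\subsection{Proof of Theorem~\ref{thm:chernoff}}

Under the hypotheses, $\cL_T$ consists of all functions of $(G_{1:T},A_{1:T})$. Let $q^*\in\cL$ be the policy that uses a minimizing $q$ on each fiber of $R$. Then $\KL\{q^*(\cdot\mid h)\|\pi(\cdot\mid h)\}\le C$ for all $h$.

For a finitely supported law $P$ on one fiber, define
\[
 \ell(a)=\int\log\pi(a\mid h)\,P(dh),\qquad C_P=-\log\sum_ae^{\ell(a)},\qquad q_P(a)=e^{\ell(a)+C_P},
\]
and put $\chi(h,a)=\log\pi(a\mid h)-\ell(a)$. We have $\int\KL\{q\|\pi(\cdot\mid h)\}\,dP=\KL(q\|q_P)+C_P$. The minimax theorem, with $q$ in the compact simplex, gives $\sup_PC_P=C$, where the supremum also runs over fibers.

\paragraph{The exponent.}
Let $E=\{\sum_t\chi_t\le2B\sqrt T\}$. For fixed actions and i.i.d.\ contexts from $P$, the $\chi_t$ are independent and centered, with variances at most $B^2$. By Chebyshev's inequality, $E$ has probability $p(a_{1:T})\ge3/4$. The function $\zeta=1-\ind_E/p(A_{1:T})$ lies in $[-1,1]$ and has mean zero for every action sequence. The label is constant on the support of $P$, so $\zeta\nu_P$ is a witness. Hence
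\[
 1-\Omega_T(\pi)\le\int\frac{\ind_E}{p}\,\pi^{\otimes T}d\nu_P
 \le e^{2B\sqrt T}\sum_{a_{1:T}}e^{\sum_t\ell(a_t)}=e^{-TC_P+2B\sqrt T}.
\]
Taking the supremum of $C_P$ gives the upper bound in \eqref{eq:exponent}.

For the lower bound, fix $\nu$, and put $Q=q^{*\otimes T}\nu$ and $\eta=e^{-TC-2B\sqrt T}$. Given $(\omega_{<t},H_t)$, the variable $\log(q^*/\pi)(H_t,A_t)$ has $Q$-mean at most $C$. Its second moment is at most $B^2$. Indeed, actions with $q^*\ge\pi$ contribute at most $\log^2(1/p_0)$, and the others contribute at most $1$ because $z\log^2z\le1$ on $(0,1]$. Chebyshev's inequality for the martingale part gives $Q(\pi^{\otimes T}<\eta q^{*\otimes T})\le1/4$. For $z,z'\ge0$ we have $|z-z'|\le z-z'+2z'\ind\{z<z'\}$, so
\[
 \int|\pi^{\otimes T}-\eta q^{*\otimes T}|\,d\nu\le1-\eta+\eta/2 .
\]
Theorem~\ref{thm:exact} gives $1-\Omega_T(\pi)\ge\eta/2$.

\paragraph{The Gaussian limit: reduction.}
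By passing to subsequences, it suffices to prove $\Omega_T(\pi)\to\erf\sqrt s$ along any sequence of instances with $T\to\infty$ and $TC\to s\in[0,\infty]$. All constants below are uniform along the sequence.

By \eqref{eq:onestep}, two contexts in one fiber satisfy $\|\pi(\cdot\mid h)-\pi(\cdot\mid h')\|_1\le2\Omega_1(\pi)$. Bounding relative entropy by the chi-square divergence gives $C\le4\Omega_1(\pi)^2/p_0$. So the case $s=\infty$ follows from Theorem~\ref{thm:limit}.

Let $s<\infty$. Pinsker's inequality and $\pi\ge p_0$ show that $\xi=\pi/q^*-1$ and $\chi$ are uniformly $O(T^{-1/2})$. Let $W_\infty=\exp(\sqrt{2s}\,Z-s)$, with $Z$ standard normal. Its median is $e^{-s}$, and
\[
 \E|W_\infty-e^{-s}|=\E[W_\infty\operatorname{sgn}Z]=\erf\sqrt s .
\]
We use the following central limit theorem \cite{hall}. If a martingale difference array is bounded by constants tending to zero, and its total conditional variance tends in probability to a constant $\sigma^2$, then its row sums converge in law to $N(0,\sigma^2)$.

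\paragraph{Upper limit.}
At every context, $\sum_aq^*\xi=0$ and $-\sum_aq^*\log(1+\xi)\le C$. Taylor expansion shows that $w(h)=\sum_aq^*(a\mid h)\xi(h,a)^2$ is bounded by a constant $w_T$ with $Tw_T\to2s$.

Take arbitrary dynamics $\nu$ in each instance, and work under $q^{*\otimes T}\nu$. Put $W=\prod_t(1+\xi_t)$. Define $\beta(h)\ge0$ by $\{1+w(h)\}\{1+\beta(h)^2\}=1+w_T$. With additional independent fair signs $\epsilon_t$, set
\[
 1+\xi_t'=(1+\xi_t)\{1+\beta(H_t)\epsilon_t\},\qquad W'=\prod_t(1+\xi_t').
\]
The $\xi_t'$ are martingale differences of size $O(T^{-1/2})$, with conditional variance exactly $w_T$. The sum $\sum_t(\xi_t'^2-w_T)$ has mean zero and variance $O(1/T)$. Therefore
\[
 \log W'=\sum_t\xi_t'-\tfrac12\sum_t\xi_t'^2+O(T^{-1/2})
\]
converges in law to $\log W_\infty$. The second moments $\E W'^2=(1+w_T)^T$ are bounded, and $\E(W'\mid\omega)=W$. Jensen's inequality and uniform integrability give
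\[
 \int|\pi^{\otimes T}-e^{-s}q^{*\otimes T}|\,d\nu=\E|W-e^{-s}|\le\E|W'-e^{-s}|\longrightarrow\erf\sqrt s .
\]
The dynamics were arbitrary, so $\limsup\Omega_T(\pi)\le\erf\sqrt s$ by \eqref{eq:exact}.

\paragraph{Lower limit.}
We may assume $s>0$. Choose $P$ in each instance with $TC_P\to s$. Work under $q_P^{\otimes T}\nu_P$, where contexts and actions are independent. Now put
\[
 W=\pi^{\otimes T}/q_P^{\otimes T}=\exp\Bigl(\sum_t\chi_t-TC_P\Bigr).
\]
We have $\E(\chi_t\mid A_t)=0$ and $\E e^{\chi_t}=e^{C_P}$. Taylor expansion gives $T\,\E\chi_t^2\to2s$. Given the actions, the $\chi_t$ are independent and centered. Their total conditional variance is a sum of $T$ independent terms of size $O(1/T)$, so it tends to $2s$ in probability.

Apply the central limit theorem conditionally on the actions. For each $z>0$, the conditional distribution function $\Phi_T(z)=\Pr(W\le z\mid A_{1:T})$ tends in probability to $\Phi_\infty(z)=\Pr(W_\infty\le z)$. On the support of $\nu_P$, members of $\cL_T$ depend only on the actions. Thus \eqref{eq:exact} gives
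\[
 \Omega_T(\pi)\ge\inf_c\E|W-c(A_{1:T})|\ge\int_0^\infty\E\min\{\Phi_T(z),1-\Phi_T(z)\}\,dz .
\]
By Fatou's lemma, the lower limit is at least $\int_0^\infty\min(\Phi_\infty,1-\Phi_\infty)\,dz=\E|W_\infty-e^{-s}|=\erf\sqrt s$. \qed

\section{Finite-category randomized releases}

\paragraph{Proof of Corollary~\ref{cor:labels}.}
Let $\mathcal W$ be $\mathcal W_1$ or $\mathcal W_\infty$, according to the case, and put $m=\dim\mathcal W$. For a finite channel, the span of the functions $\kappa(g\mid\cdot)$ contains the constants. By Theorems~\ref{thm:exact} and~\ref{thm:rigid}, the channel is exact for $\mathcal E$ if and only if this span contains $\mathcal W$. So at least $m$ labels are needed.

Conversely, take a basis $1,f_1,\ldots,f_{m-1}$ of $\mathcal W$ and put $f_m=-\sum_{g<m}f_g$. These functions are bounded. After a common rescaling, $|f_g|\le\tanh(\varepsilon/2)$ for all $g$. Then $\kappa(g\mid h)=\{1+f_g(h)\}/m$ is a channel whose coordinate functions span $\mathcal W$. Its likelihood ratios are at most $\{1+\tanh(\varepsilon/2)\}/\{1-\tanh(\varepsilon/2)\}=e^\varepsilon$. \qed

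\section{Positioning and scope}
\label{app:position}

\subsection{Related formulations and sources of the arguments}

\paragraph{Data releases and noisy covariates.}
The release problem, the worst-case criterion, and the use of Bernoulli outcomes perturbed around $1/2$ come from \cite{lzk}. Theorem~\ref{thm:exact} replaces their finite linear program with $L^1$ duality. It is known that an invertible measurement channel can be undone in causal identification \cite{kuroki}. Our results need no invertibility and quantify the loss when identification fails. The channel in Corollary~\ref{cor:labels} is a form of unbiased private quantization onto a simplex, as in \cite{vqsgd}. The corollary adds its optimality for sequential identification.

\paragraph{Sequential confounding.}
The works \cite{namkoong,kallus,bruns,kausik} bound policy values under sensitivity constraints. Kausik et al.\ \cite{kausik} also give horizon-dependent upper and lower bounds over classes of confounded Markov decision processes. Their model differs from ours. Theorems~\ref{thm:value} and~\ref{thm:contrast} give matching bounds for each individual channel and choice of policies.

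\paragraph{Distances between products.}
Avital et al.\ \cite{akvz} determine the total variation distance between two given product measures within absolute constants. Smirnov \cite{smirnov} does so for Bernoulli products. Norms combining $L^1$ and $L^2$ parts are classical for sums of independent variables \cite{js}. Our quantity is a distance to the space $\cL_T$, which contains signed and non-product functions, maximized over adaptive dynamics. Lemmas~\ref{lem:coef} and~\ref{lem:stop} handle these two features.

\paragraph{Long-horizon tools.}
Theorem~\ref{thm:rigid} adapts the linear independence of tensor powers, which also underlies identification of mixtures from grouped observations \cite{vs}. The bounded recursion in the proof of Theorem~\ref{thm:limit} is a variant of the martingale extractors in \cite{beg,bbeg}. On a finite fiber, the radius defining $C$ is the multivariate Chernoff divergence. That quantity is known as the error exponent for excluding one of several hypotheses \cite{mnw,jmmw}.

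\subsection{Scope boundaries}

The policies and the channel are known, do not vary with time, and act on the current context. The environment is unrestricted. Upper bounds on ambiguity remain valid in any smaller model, including a Markov one. The lower bounds use environments with memory and need not hold in such a model.

Theorems~\ref{thm:value} and~\ref{thm:contrast} hold within constants that we have not optimized. For combinations of three or more policies, we give the exact trajectory formula, the exactness threshold, and the limiting ambiguity, but no one-step formula at intermediate horizons. The exact exponent is proved only under the hypotheses of Theorem~\ref{thm:chernoff}.

\end{document}
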